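# The autocorrelations of an autoregressive process with correlated random coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which autocovariances a first-order autoregression can have when its random coefficients are serially dependent. For coefficients that are a function of two consecutive i.i.d. variables, the answer is the usual AR(1) formula, with the parameter replaced by an operator of Hilbert–Schmidt norm less than one. The only constraint on the autoregressive roots is then $\sum|\lambda_i|^2<1$. We next solve the problem for functions of any finite number of i.i.d. variables, for finitely dependent coefficients, and for stationary ergodic coefficients. The spectral density must be positive. The only further condition is, respectively, a meromorphic continuation of finite order, analyticity, and lower semicontinuity. Finally, we show that even in the smallest of these classes, the autocovariance carries no information on the mean of the coefficients or on their serial covariance.

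**Notations and conventions.** Hilbert spaces are real and separable, and are complexified when eigenvalues are discussed. The Hilbert–Schmidt norm is $\|\cdot\|_2$. An *autocovariance* is a real, even, nonnegative definite sequence $\gamma$ with $\gamma(0)>0$. We write $\rho=\gamma/\gamma(0)$ and
$$R(z)=\sum_{h\ge0}\gamma(h)z^h.$$
A spectral density is a function $f$ on the circle such that $\gamma(h)=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)e^{-ih\omega}d\omega$. A function is *meromorphic of finite order* if it is a quotient of two entire functions that are $O(\exp|z|^a)$ for some $a$. When $R$ extends meromorphically to $\mathbb C$, the *autoregressive roots* of $\gamma$ are the reciprocals of its poles, repeated according to their orders. For a causal invertible ARMA process without common factors, they are the usual inverse roots.

## 1. Introduction and Motivations

Random coefficients are a standard way of making an autoregression nonlinear. Consider, for $t\in\mathbb Z$,
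$$X_t=\theta_tX_{t-1}+\varepsilon_t. \tag{1.1}$$
When $(\theta_t)$ is i.i.d., the randomness is invisible in the autocorrelation, which is $\rho_X(h)=\mathbb E[\theta_0]^{|h|}$. Proïa and Soltane [14], after Koubková [9], study the correlated coefficients
$$\theta_t=\theta+\alpha\,\eta_{t-1}+\eta_t, \tag{1.2}$$
where $(\eta_t)$ is i.i.d. with variance $\tau_2$ and zero odd moments. The autocorrelation then follows a recurrence of order two, from which they derive estimators of $\theta$ and $\alpha\tau_2$ and a test. They motivate (1.2) by the fact that a sequence with finite memory is a moving average [2, Prop. 3.2.1]. However, the noise provided by that result is only uncorrelated, so (1.2) is one finite-memory model among many. This raises the question that we answer here: *which autocovariances can correlation in the coefficients produce?*

Earlier works compute the autocovariance of a given model. Besides [9, 14] and the extension to higher orders in [15], we mention the doubly stochastic models of Tjøstheim [17] and Pourahmadi [13]. Francq and Zakoïan [7] obtain ARMA representations under Markov switching, and Leipus and Surgailis [10] obtain long memory under renewal switching. Voutilainen, Viitasaari and Ilmonen [18] write general stationary processes in AR(1) form, but with a constant coefficient and a correlated noise. We know of no characterization of the autocovariances of (1.1) for any of the classes below.

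Section 2 treats the nonlinear version of (1.2), and Section 3 treats three larger classes. In each of the four cases the condition is necessary and sufficient. Section 4 draws a consequence for inference, and Section 5 contains the proofs.

Some of our tools come from the theory of finitely dependent sequences. Such a sequence need not be a function of a finite window of i.i.d. variables [1, 3, 8]. Studying functions of a finite window through integral operators is a classical idea [4, 6], and so is the meromorphic continuation that results from it [12, Ch. 7]. The positivity argument in Lemma 5.3 is that of Shearer's approach to the Lovász local lemma [16], and Lemma 5.5 adapts the backward shift realization of linear systems theory. Our contribution lies in the bounds that stationarity imposes on these operators and in the converse constructions.

Let $P_{t,k}=\theta_t\theta_{t-1}\cdots\theta_{t-k+1}$ with $P_{t,0}=1$, and
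$$v_t=\sum_{k\ge0}P_{t,k}^2=1+\theta_t^2v_{t-1}.$$
The first two hypotheses below are always in force.

- **(H₁)** $(\varepsilon_t)$ is i.i.d. and centered, has variance $0<\sigma_2<\infty$, and is independent of $(\theta_t)$.
- **(H₂)** $(\theta_t)$ is strictly stationary and ergodic, and $\mathbb E[v_0]<\infty$.
- **(H₃)** $(\theta_t)$ is *finitely dependent*: for some $m$, $(\theta_t)_{t\le0}$ is independent of $(\theta_t)_{t>m}$.
- **(H₄)** $(\theta_t)$ is a *block factor of range* $m\ge1$: $\theta_t=F(\eta_{t-m},\dots,\eta_t)$, where $F$ is measurable and $(\eta_t)$ is i.i.d. with values in a standard Borel space.

**Remark 1.1.** The condition $\mathbb E[v_0]<\infty$ says exactly that the causal solution $X_t=\sum_{k\geq 0}P_{t,k}\varepsilon_{t-k}$ converges in $L^2$. It implies $\mathbb E[\ln|\theta_0|]\in[-\infty,0)$, and
$$\gamma_X(h)=\sigma_2\,\mathbb E[v_0\,\theta_1\cdots\theta_h],\qquad h\ge0. \tag{1.3}$$

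We say that the coefficients *generate* $\gamma$ if $\gamma_X=\gamma$ for some $\sigma_2>0$. By (1.3), the shape of the noise distribution plays no role.

## 2. Lag-one memory and Autoregressive roots

We begin with the coefficients $\theta_t=F(\eta_{t-1},\eta_t)$, of which (1.2) is the linear case.

**Theorem 2.1.** *Let $\sigma_2>0$. An autocovariance $\gamma$ is generated by a block factor of range one, with noise variance $\sigma_2$, if and only if*
$$\gamma(h)=\frac{\sigma_2}{1-\|B\|_2^2}\,\big\langle e,B^{|h|}e\big\rangle,\qquad h\in\mathbb Z, \tag{2.1}$$
*for a unit vector $e$ of a Hilbert space and an operator $B$ on that space with $\|B\|_2<1$.*

*Proof.* See Section 5.2. ∎

**Corollary 2.1.** *Among the autocovariances generated by block factors of range one:*

1. *A finite list $\lambda_1,\dots,\lambda_p$ of nonzero complex numbers, invariant under conjugation, occurs as the list of autoregressive roots if and only if*
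$$|\lambda_1|^2+\dots+|\lambda_p|^2<1.$$
2. *A pair $(\rho(1),\rho(2))$ occurs if and only if*
$$2\,|\rho(2)-\rho(1)^2|<1-\rho(1)^2.$$

So a memory of one lag can imitate an ARMA process of any autoregressive order. On the other hand, every nonreal root has modulus less than $1/\sqrt2$, and the second partial autocorrelation lies in $(-\frac12,\frac12)$.

**Remark 2.1.** For i.i.d. coefficients with mean $\theta$ and variance $\tau_2$, the choice $B=\operatorname{diag}(\theta,\sqrt{\tau_2})$ and $e=(1,0)$ gives the classical formula [11]. The bound $1/\sqrt2$ is already sharp in the linear model (1.2), at every frequency. Nonlinearity therefore cannot make cycles more persistent.

## 3. Longer memory and Regularity of the spectrum

We now go through the other classes, from the largest to the smallest.

**Theorem 3.1.** *An autocovariance is generated by stationary ergodic coefficients if and only if it has a lower semicontinuous spectral density with values in $(0,+\infty]$.*

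*Proof.* See Section 5.4. ∎

**Theorem 3.2.** *An autocovariance $\gamma$ is generated by finitely dependent coefficients if and only if*
$$\gamma(h)=O(r^{|h|})\ \text{ for some } r<1,\qquad f(\omega)=\sum_{h\in\mathbb Z}\gamma(h)e^{ih\omega}>0\ \text{ for all }\omega. \tag{3.1}$$
*The coefficients can then be chosen to take finitely many values.*

*Proof.* See Section 5.5. ∎

Condition (3.1) means that the spectral density is positive and real analytic.

**Theorem 3.3.** *An autocovariance $\gamma$ is generated by a block factor if and only if (3.1) holds and $R$ extends to a meromorphic function of finite order. If the block factor has range $m$, the autoregressive roots satisfy*
$$\sum_i|\lambda_i|^{2m}\le1-\frac{\sigma_2}{\gamma(0)}. \tag{3.2}$$

*Proof.* See Section 5.6. ∎

Nonreal roots come in pairs, so they satisfy $|\lambda|^{2m}<\frac12$. A damped cycle in the autocorrelation thus has a half-life shorter than twice the range of the coefficients.

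**Remark 3.1.** Familiar models separate the four classes.

- Every causal invertible ARMA autocovariance is generated by a block factor. A range larger than one is needed if $\sum|\lambda_i|^2\ge1$.
- The density $|1-re^{i\omega}|^{-2d}$, with $0<r<1$ and $d\notin\mathbb Z$, is generated by finitely dependent coefficients but by no block factor.
- The density $|1-e^{i\omega}|^{-2d}$, with $0<d<\frac12$, is generated by stationary ergodic coefficients but not by finitely dependent ones. For $d<0$ it is not generated at all.

**Remark 3.2.** Let $0<c,\tau<1$, and let $(a(h))_{h\ge1}$ be any real sequence such that
$$\sum_{h\ge1}|a(h)|\,\tau^{-h}\le1-\tau. \tag{3.3}$$
There are stationary one-dependent coefficients with values $\pm c$ for which $\rho_X(h)=c^ha(h)$ for all $h\geq1$. Take $\epsilon>0$ small. The choice $a(h)=\epsilon\tau^{2h}\cos(\omega h)$ gives nonreal roots of modulus $c\tau^2$, which can be arbitrarily close to one. The choice $a(h)=\epsilon\tau^{2h}/h$ gives $R$ a logarithmic singularity. These last coefficients are an MA(1) process in the sense of [2, Prop. 3.2.1], yet no finite moving average of i.i.d. variables, linear or not, generates the same autocovariance.

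## 4. A limit to the Yule–Walker approach

In the model (1.2), the values $\rho_X(1)$ and $\rho_X(2)$ determine the mean and the lag-one covariance of the coefficients, provided that $2\rho_X(1)^2\ne1$ [14]. No trace of this property remains when $F$ is arbitrary.

**Theorem 4.1.** *Let $\gamma$ be generated by a block factor of range one, and let $(a,b)\in\mathbb R^2$. Then $\gamma$ is also generated by a block factor of range one such that*
$$\mathbb E[\theta_t]=a\qquad\text{and}\qquad\operatorname{Cov}(\theta_t,\theta_{t+1})=b.$$

*Proof.* See Section 5.7. ∎

The noise variance is allowed to differ between the two models. As an example, take $\rho(h)=r^{|h|}$ with $|r|<1$ and $2r^2\ne1$. By ergodicity, the estimators of [14] converge almost surely to $(r,0)$, whereas the true mean and covariance can be any pair of real numbers. Their consistency therefore relies on the specific form (1.2), and a memory of one lag is not enough. A procedure valid for all such coefficients has to use more than the autocovariance of $(X_t)$.

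Two finer questions are left open. We do not describe the autocovariances generated by block factors of a prescribed range $m\ge2$, for which (3.2) is only shown to be necessary. Nor do we describe those generated under (H₃) with a prescribed $m$.

## 5. Proofs of the main results

We use two classical results.

- **Fejér–Riesz theorem.** A nonnegative even trigonometric polynomial of degree at most $d$ equals $|\sum_{j=0}^dq_je^{ij\omega}|^2$ for some real $q_0,\dots,q_d$.
- **Inequalities of Schur and Carleman** [5, Sec. XI.6]. Let $T$ be a Hilbert–Schmidt operator with nonzero eigenvalues $(\mu_i)$, counted with algebraic multiplicity. Then $\sum|\mu_i|^2\le\|T\|_2^2$. Moreover, $\Delta(w)=\prod_i(1-w\mu_i)e^{w\mu_i}$ and $\Delta(w)(I-wT)^{-1}$ are entire, and are bounded in norm by $\exp\frac12(1+|w|^2\|T\|_2^2)$.

We also need the following consequence of the recurrence for $v_t$:
$$v_s\,\theta_{s+1}^2\cdots\theta_t^2\le v_t-1,\qquad s<t. \tag{5.1}$$

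### 5.1. About the remarks

*Remark 1.1.* The terms of the causal series are orthogonal. This gives the convergence criterion and (1.3), the interchange of sum and expectation being justified by $v_0|\theta_1\cdots\theta_h|\le\sqrt{v_0v_h}$. Since $\theta_1^2=(v_1-1)/v_0$ and $\ln v_0$ is integrable, we have $\mathbb E[\ln\theta_1^2]=\mathbb E[\ln(1-1/v_1)]<0$.

*Remark 2.1.* In (1.2), take $\alpha=-1$, $\eta_t$ uniform on $\{-r,r\}$, and $\theta=2r\cos\omega$ with $0<\omega<\pi$. The matrix $M$ of [14] has eigenvalues $0$, $2r^2$ and $2r^2\cos2\omega$, so the stationarity condition of that paper is $r<1/\sqrt2$. The recurrence $\gamma_X(h)=\theta\gamma_X(h-1)-r^2\gamma_X(h-2)$, valid for $h\ge2$, gives the roots $re^{\pm i\omega}$.

*Remark 3.1.* For an ARMA process, $R$ is rational. In the second example,
$$R(z)+R(1/z)-\gamma(0)=(1-rz)^{-d}(1-r/z)^{-d}$$
has a branch point at $1/r$. In the third, $f$ is unbounded if $d>0$, and has essential infimum zero if $d<0$. A positive lower semicontinuous function on the circle has a positive minimum.

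*Remark 3.2.* Take $\theta_t=c\,\zeta_t$, with $(\zeta_t)$ given by Lemma 5.3 below for $C=\mathbb Z$. Then $v_t$ is constant, and (1.3) gives $\rho_X(h)=c^ha(h)$.

### 5.2. Proof of Theorem 2.1

The first lemma is stated for any range, in view of Theorem 3.3. Under (H₄), write $S_t=(\eta_{t-m+1},\dots,\eta_t)$.

**Lemma 5.1.** *Under (H₄), there are a unit vector $e$ and a contraction $K$ such that*
$$\rho_X(h)=\langle e,K^he\rangle\quad(h\ge0),\qquad\|K^m\|_2^2\le1-\sigma_2/\gamma_X(0).$$
*Moreover, $R$ is meromorphic of finite order and (3.2) holds.*

*Proof.* Set
$$u_t=u(S_t)=\mathbb E[v_t\mid S_t]^{1/2}\ge1,\qquad k_t=u_{t-1}\theta_t/u_t.$$
Since $v_0$ is a function of $(\eta_j)_{j\le0}$, we have $\mathbb E[v_0\mid\eta_j,\ j>-m]=u_0^2$. The coefficients $\theta_1,\theta_2,\dots$ are functions of $(\eta_j)_{j>-m}$. Hence, by (5.1), for $h\ge1$,
$$\mathbb E[k_1^2\cdots k_h^2\mid S_h]=\frac{\mathbb E[v_0\theta_1^2\cdots\theta_h^2\mid S_h]}{u_h^2}\le1-\frac1{u_h^2}. \tag{5.2}$$
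It follows that $Kg(S_0)=\mathbb E[k_1g(S_1)\mid S_0]$ defines a contraction on the $L^2$ space of the law of $S_0$. By the Markov property, $K^hg(S_0)=\mathbb E[k_1\cdots k_h\,g(S_h)\mid S_0]$. Thus (1.3) becomes
$$\gamma_X(h)=\sigma_2\,\mathbb E[u_0k_1\cdots k_hu_h]=\sigma_2\langle u,K^hu\rangle,$$
and we take $e=u/\|u\|$.

The product $k_1\cdots k_m$ is a function of the independent variables $S_0$ and $S_m$, and this function is the integral kernel of $K^m$. By (5.2) and Jensen's inequality,
$$\|K^m\|_2^2\le1-\mathbb E[u_0^{-2}]\le1-1/\mathbb E[v_0]=1-\sigma_2/\gamma_X(0).$$
Next,
$$(I-zK)^{-1}=(I+zK+\dots+z^{m-1}K^{m-1})(I-z^mK^m)^{-1},$$
so Carleman's inequality shows that $R$ is meromorphic of finite order. A pole of order $j$ at $1/\lambda$ requires $\lambda$ to be an eigenvalue of $K$ of algebraic multiplicity at least $j$. The generalized eigenspaces of $K$ are linearly independent, and each is contained in the corresponding generalized eigenspace of $K^m$. Schur's inequality then gives (3.2). ∎

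For $m=1$, we obtain (2.1) by taking for $B$ the direct sum of $K$ and a scalar, chosen so that $\|B\|_2^2=1-\sigma_2/\gamma_X(0)$. For the converse, we represent $B$ by a kernel whose columns all have the same norm.

**Lemma 5.2.** *Let $B$ be a Hilbert–Schmidt operator on $\mathcal H$ and let $e$ be a unit vector. There are a standard probability space $(E,\mu)$ and a linear isometry $J:\mathcal H\to L^2(\mu)$ with $Je=1$, such that the kernel $F$ of $JBJ^*$ satisfies*
$$\int F(x,y)^2\,\mu(dx)=\|B\|_2^2\quad\text{for almost every }y.$$

*Proof.* Diagonalizing the compression of $B^*B$ to $e^\perp$, we find an orthonormal basis $(e_j)_{j\ge1}$ of $e^\perp$ whose images $Be_j$ are pairwise orthogonal. Write $Be=b+\sum_jc_jBe_j$, where $b$ is orthogonal to every $Be_j$, and $c_j=0$ if $Be_j=0$.

Let $(\xi_j)$ be independent centered variables such that $c_j+\xi_j$ takes the two values $\pm(1+c_j^2)^{1/2}$. Each has variance one. Therefore $Je=1$ and $Je_j=\xi_j$ define an isometry. The kernel of $JBJ^*$ is given by $F(\cdot,y)=JV(y)$, where
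$$V(y)=Be+\sum_j\xi_j(y)Be_j=b+\sum_j\big(c_j+\xi_j(y)\big)Be_j.$$
Hence $\|V(y)\|^2=\|b\|^2+\sum_j(1+c_j^2)\|Be_j\|^2=\|B\|_2^2$. ∎

Suppose now that $\|B\|_2<1$. Let $(\eta_t)$ be i.i.d. with law $\mu$, and set $\theta_t=F(\eta_{t-1},\eta_t)$. Integrating over $\eta_{-k},\dots,\eta_{-1}$ in this order gives $\mathbb E[P_{0,k}^2\mid\eta_0]=\|B\|_2^{2k}$. So $\mathbb E[v_0\mid\eta_0]=(1-\|B\|_2^2)^{-1}$, and (H₂) holds. Since
$$\mathbb E[\theta_1\cdots\theta_h]=\langle1,(JBJ^*)^h1\rangle=\langle e,B^he\rangle,$$
formula (1.3) gives (2.1). ∎

### 5.3. Proof of Corollary 2.1

In the first assertion, necessity is contained in Lemma 5.1. For sufficiency, let $B$ be a real Jordan matrix with the prescribed eigenvalues, having a single block for each distinct real value or conjugate pair. Multiply its nilpotent part by a small $t>0$, so that $\|B\|_2^2=\sum|\lambda_i|^2+O(t^2)<1$.

The minimal and characteristic polynomials of $B$ coincide, so we can choose a unit vector $e$ that is cyclic for both $B$ and $B^*$. Suppose that a real polynomial $Q$ satisfies $\langle e,B^hQ(B)e\rangle=0$ for all large $h$. As $B$ is invertible, cyclicity gives first $Q(B)e=0$ and then $Q(B)=0$. The reduced denominator of $\langle e,(I-zB)^{-1}e\rangle$ is therefore $\prod_i(1-\lambda_iz)$, and Theorem 2.1 applies.

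For the second assertion, write $Be=\rho(1)e+x$ and $B^*e=\rho(1)e+y$, with $x,y\perp e$. Then
$$\rho(2)-\rho(1)^2=\langle x,y\rangle,\qquad\rho(1)^2+\|x\|^2+\|y\|^2\le\|B\|_2^2<1,$$
which gives the inequality. Conversely, any pair satisfying it is obtained from $e=(1,0)$ and $B=\begin{pmatrix}\rho(1)&\pm s\\ s&0\end{pmatrix}$, with $s^2=|\rho(2)-\rho(1)^2|$. ∎

### 5.4. Proof of Theorem 3.1

*Necessity.* Let $\Psi_t(z)=\sum_{k\ge0}\theta_{t+1}\cdots\theta_{t+k}z^k$. By Remark 1.1 and the ergodic theorem, its radius of convergence is almost surely larger than one. Parseval's identity, stationarity and (1.3) show that
$$f(\omega)=\sigma_2\,\mathbb E\,|\Psi_0(e^{i\omega})|^2 \tag{5.3}$$
is a spectral density of $(X_t)$. It is lower semicontinuous by Fatou's lemma. If $f(\omega)=0$, then both $\Psi_0$ and $\Psi_1$ vanish almost surely at $e^{i\omega}$. This contradicts $\Psi_0(z)=1+z\theta_1\Psi_1(z)$.

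*Sufficiency.* Call *word* a finite real sequence $w=(w_1,\dots,w_n)$ with $w_1=0$. Write $|w|=n$ and
$$\Phi_w(\omega)=\sum_{j=1}^n\Big|\sum_{k=0}^{n-j}w_{j+1}\cdots w_{j+k}\,e^{ik\omega}\Big|^2.$$
Let $\mathcal C$ be the convex cone spanned by these functions, and let $\mathcal T_d$ be the space of real even trigonometric polynomials of degree at most $d$.

We first show that $\mathcal C$ contains every strictly positive element of $\mathcal T_d$. Let $Q(z)=\sum_{j=0}^dq_jz^j$ have nonzero real coefficients, and take
$$w^\pm=(0,\ \pm tq_0,\ q_1/q_0,\ \dots,\ q_d/q_{d-1}).$$
The first term of $\Phi_{w^\pm}$ is $|1\pm te^{i\omega}Q(e^{i\omega})|^2$. The other terms belong to $\mathcal T_d$ and do not depend on $t$. So $(\Phi_{w^+}+\Phi_{w^-})/(2t^2)$ belongs to $\mathcal C\cap\mathcal T_d$, and it tends to $|Q(e^{i\omega})|^2$ as $t\to\infty$. By the Fejér–Riesz theorem, the closure of $\mathcal C\cap\mathcal T_d$ contains every nonnegative element of $\mathcal T_d$. A convex set in finite dimension contains the interior of its closure, which proves the claim.

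Now let $f$ be as in the theorem. After averaging it with its reflection, we may assume that it is even everywhere. It has a positive minimum, so it is the pointwise limit of an increasing sequence of positive, even, continuous functions $f_n$. Multiplying $f_n$ by $1-2^{-n}$ makes the sequence strictly increasing. By the Weierstrass theorem, an even trigonometric polynomial can be inserted strictly between $f_n$ and $f_{n+1}$. Taking differences, $f$ is a sum of strictly positive even trigonometric polynomials. Hence
$$f=\sum_wc_w\Phi_w,\qquad c_w>0,$$
the sum running over countably many words.

The mean value of $\Phi_w$ is at least $|w|$, so $\sigma_2:=\sum_wc_w|w|\le\gamma(0)$ is finite. Concatenate i.i.d. words drawn with probabilities proportional to $c_w$. The pair (current word, position in that word) is an irreducible Markov chain, and its stationary law gives mass $c_w/\sigma_2$ to each state $(w,j)$. Take the stationary version, which is ergodic, and set $\theta_t=w_j$ when the state at time $t$ is $(w,j)$.

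Every word begins with zero. So if the state at time $0$ is $(w,j)$, then $|\Psi_0(e^{i\omega})|^2$ is the $j$-th term of $\Phi_w(\omega)$. Thus (5.3) holds for the given $f$. Integrating it gives $\mathbb E[v_0]=\gamma(0)/\sigma_2<\infty$. ∎

### 5.5. Proof of Theorem 3.2

*Necessity.* We have $\mathbb E[\theta_0^2]<\infty$ and $\mathbb E[\ln|\theta_0|]<0$. Hence $\beta=\mathbb E|\theta_0|^{s(m+1)}<1$ for some small $s\in(0,1)$. For $h>m$, let $\Pi=|\theta_{m+1}\cdots\theta_h|$. Hölder's inequality over the residue classes modulo $m+1$ gives
$$\mathbb E[\Pi^s]\le\beta^{(h-m)/(m+1)}.$$
By (5.1),
$$v_0\theta_1^2\cdots\theta_h^2\le\min(v_h,\,v_m\Pi^2)\le v_h^{1-s/2}\,v_m^{s/2}\,\Pi^s.$$
Since $v_0$ and $\Pi$ are independent, the inequalities of Cauchy–Schwarz and Hölder yield
$$\mathbb E\big[v_0|\theta_1\cdots\theta_h|\big]\le\mathbb E[v_0\Pi^s]^{1/2}\,\mathbb E\big[v_h^{1-s/2}v_m^{s/2}\big]^{1/2}\le\mathbb E[v_0]\,\beta^{(h-m)/(2m+2)}.$$
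So $\gamma_X$ decays geometrically. Its continuous spectral density agrees almost everywhere with (5.3), which has a positive minimum. It is therefore positive.

*Sufficiency.* The long lags will be carried by a sequence of signs.

**Lemma 5.3.** *Assume (3.3). Let $C\subset\mathbb Z$, and set $b(s,t)=a(t-s)\mathbf 1_{\{s,t\in C\}}$ for $s<t$. There are random signs $(U_t)_{t\in\mathbb Z}$ whose products of odd order are centered and such that*
$$\mathbb E[U_{t_1}\cdots U_{t_{2n}}]=\prod_{j=1}^nb(t_{2j-1},t_{2j}),\qquad t_1<\dots<t_{2n}.$$
*The sequence $\zeta_t=U_{t-1}U_t$ is one-dependent, and its law on $(s,t]$ depends on $C$ only through $C\cap[s,t]$.*

*Proof.* For signs $x_M,\dots,x_N$, let
$$Z_N=\sum_{n\ge0}\ \sum_{M\le t_1<\dots<t_{2n}\le N}\ \prod_{j=1}^nb(t_{2j-1},t_{2j})\,x_{t_{2j-1}}x_{t_{2j}}.$$
Then $Z_{M-1}=Z_M=1$, and
$$Z_N=Z_{N-1}+\sum_{s=M}^{N-1}b(s,N)\,x_sx_N\,Z_{s-1}.$$
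Suppose that $Z_j\ge\tau Z_{j-1}>0$ for $M\le j<N$. Then $Z_{s-1}\le\tau^{-(N-s)}Z_{N-1}$, and (3.3) gives $Z_N\ge\tau Z_{N-1}$.

By induction, $Z_N$ is positive. It is thus a probability density with respect to the uniform law on signs, and it has the required moments. Moments determine the law of a finite family of signs, so these laws are consistent and extend to $\mathbb Z$.

For a finite set $T$, the expectation of $\prod_{t\in T}\zeta_t$ is the product of $b(s,t)$ over the maximal intervals $(s,t]$ of $T$. Both assertions on $(\zeta_t)$ follow. ∎

Assume (3.1), and scale $\gamma$ so that $f\ge2$. Choose $0<c<1$ with $\sum_{h\ge0}|\gamma(h)|c^{-2h}<\infty$. For large $L$, apply the Fejér–Riesz theorem to $\sum_{|h|<L}\gamma(h)e^{ih\omega}-1$. We obtain $q_0,\dots,q_{L-1}$ such that $g(h)=\sum_jq_jq_{j+h}$ satisfies
$$g(0)=\gamma(0)-1,\qquad\sum_{h\ge1}|\gamma(h)-g(h)|\,c^{-2h}<1-c. \tag{5.4}$$
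Moving $(q_j)$ slightly on its sphere, we may assume that no $q_j$ is zero.

Let $(\pi_t)$ be i.i.d. Bernoulli variables with a small parameter $p$. Say that $s$ *starts a block* if $\pi_s=1$ and $\pi_j=0$ for $0<|j-s|<L$. This event has probability $p'=p(1-p)^{2L-2}$. The blocks $\{s,\dots,s+L-1\}$ are disjoint, and we let $C$ be the set of times lying in none of them.

Given $(\pi_t)$, draw $(U_t)$ from Lemma 5.3 with $\tau=c$. The sequence $a$ is chosen below. Set
$$Y_t=U_t\quad(t\in C),\qquad Y_{s+j}=\frac{q_j}{c^{j+1}\sqrt{p'}}\,U_s\quad(s\text{ starts a block},\ 0\le j<L),$$
and define
$$\theta_t=c\,Y_t/Y_{t-1},\qquad\sigma_2=1-c^2.$$
The indicator of $t\in C$ depends only on $(\pi_j)_{|j-t|\le2L}$. By the last sentence of Lemma 5.3, the stationary sequence $(\pi_t,\zeta_t)$ is finitely dependent. The coefficient $\theta_t$ is a function of a finite window of that sequence, so it is finitely dependent too, hence ergodic. It takes finitely many values.

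For small $p$ we have $|Y_t|\ge1$. Moreover $\sigma_2v_0=Y_0^2W$, where
$$W=(1-c^2)\sum_{k\ge0}c^{2k}Y_{-k}^{-2}\le1$$
depends only on $(\pi_t)$. So (H₂) holds, and $\gamma_X(h)=c^h\,\mathbb E[WY_0Y_h]$. Given $(\pi_t)$, the product $Y_0Y_h$ is centered unless $0$ and $h$ lie in the same block or both lie in $C$. With the convention $a(0)=1$, this gives
$$\gamma_X(h)=g_p(h)+c^hw_p(h)\,a(h),\qquad h\ge0,$$
where
$$g_p(h)=\sum_jq_jq_{j+h}\,c^{-2j-2}\,\mathbb E[W\mid-j\text{ starts a block}],\qquad w_p(h)=\mathbb E\big[W\mathbf 1_{\{0,h\in C\}}\big].$$
Neither $g_p$ nor $w_p$ depends on $a$.

Let $p\to0$. We have $1-3Lp\le w_p(h)\le1$ for every $h$. Given that $-j$ starts a block, $Y_{-k}^{-2}$ tends in probability to $0$ for $0\le k\le j$ and to $1$ for $k>j$. Hence $g_p(h)\to g(h)$, and both vanish for $h\ge L$. In particular,
$$\kappa_p:=\frac{g_p(0)+w_p(0)}{\gamma(0)}\longrightarrow1.$$
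We now choose
$$a(h)=\frac{\kappa_p\gamma(h)-g_p(h)}{c^hw_p(h)},\qquad h\ge1.$$
By (5.4), condition (3.3) holds with $\tau=c$ when $p$ is small enough. Then $\gamma_X=\kappa_p\gamma$, and it remains to divide the noise variance by $\kappa_p$. ∎

### 5.6. Proof of Theorem 3.3

Necessity and (3.2) follow from Theorem 3.2 and Lemma 5.1. Sufficiency requires two lemmas. The first reverses the normalization used in Lemma 5.1.

**Lemma 5.4.** *Let $(\eta_t)$ be i.i.d., and let $u_t=u(S_t)$ and $k_t=k(\eta_{t-m},\dots,\eta_t)$ satisfy*
$$\mathbb E[u_0^2]<\infty,\qquad\mathbb E[k_1^2\mid S_1]\le\kappa<1.$$
*Let $\delta\ge0$ be such that $\inf(u^2+\delta^2)>0$. Then a block factor of range $m$ generates*
$$\gamma(h)=\mathbb E[u_0k_1\cdots k_hu_h]+\delta^2\mathbf 1_{\{h=0\}},\qquad h\ge0.$$
*If $\delta=0$, it also satisfies $\mathbb E[\theta_1\cdots\theta_h]=\mathbb E[u_0^{-1}k_1\cdots k_hu_h]$.*

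*Proof.* Adjoin to each $\eta_t$ an independent uniform variable $\nu_t$ and an independent symmetric sign $s_t$. Use $\nu_t$ to choose $\tilde u_t=\pm(u_t^2+\delta^2)^{1/2}$ with conditional mean $u_t$ given $(\eta_j)$. Set
$$\epsilon=\frac{1-\kappa}2,\qquad\sigma_2=\epsilon\inf(u^2+\delta^2),\qquad p_t=\frac{\sigma_2}{\tilde u_t^2},\qquad d_t=\big(1-p_t-\mathbb E[k_t^2\mid S_t]\big)^{1/2}.$$
Both $p_t$ and $d_t$ are functions of $S_t$, and $d_t^2\ge\epsilon$. Define
$$\tilde k_t=k_t+s_td_t,\qquad\theta_t=\tilde k_t\,\tilde u_t/\tilde u_{t-1}.$$
This is a block factor of range $m$.

Let $\mathcal G_t$ be generated by $(\eta_j)_{j>t-m}$, $(s_j)_{j>t}$ and all the $\nu_j$. These $\sigma$-fields decrease with $t$. The variables $\tilde u_t$ and $\tilde k_j,\theta_j$ for $j>t$ are $\mathcal G_t$-measurable. By construction $\mathbb E[\tilde k_t^2\mid\mathcal G_t]=1-p_t$, that is,
$$\tilde u_t^2=\sigma_2+\mathbb E[\theta_t^2\tilde u_{t-1}^2\mid\mathcal G_t].$$
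Iterating this identity, we get
$$\tilde u_0^2=\sigma_2\sum_{j<n}\mathbb E[P_{0,j}^2\mid\mathcal G_0]+\tilde u_0^2\,\mathbb E[\tilde k_{1-n}^2\cdots\tilde k_0^2\mid\mathcal G_0].$$
The last term tends to zero geometrically. Indeed, the average of $\tilde k_j^2$ over $s_j$ is at least $\epsilon$, and $p_0$ is independent of $\mathcal G_m$, so
$$\mathbb E[\tilde k_0^2\cdots\tilde k_m^2\mid\mathcal G_m]=\mathbb E[(1-p_0)\tilde k_1^2\cdots\tilde k_m^2\mid\mathcal G_m]\le1-\epsilon^m\,\mathbb E[p_0].$$
Hence $\sigma_2\,\mathbb E[v_0\mid\mathcal G_0]=\tilde u_0^2$. So (H₂) holds, and (1.3) gives $\gamma_X(h)=\mathbb E[\tilde u_0\tilde k_1\cdots\tilde k_h\tilde u_h]$. Averaging over $(\nu_j,s_j)$ proves the first assertion. If $\delta=0$, then $\tilde u_t=u_t$, and the same averaging proves the second. ∎

**Lemma 5.5.** *Suppose that (3.1) holds and that $R$ is meromorphic of finite order. Then $\gamma(h)=\langle x,D^hy\rangle$ for $h\ge0$, where $x,y$ lie in a Hilbert space $\mathcal H$, $\|x\|=1$, the operator $D$ has spectral radius less than one, and some power of $D$ is Hilbert–Schmidt.*

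*Proof.* Write $R=G/Q$, with $G$ and $Q$ entire of finite order. Multiplying both by $\overline{Q(\bar z)}$, we may assume that they have real coefficients. Since $R$ has no pole in the closed unit disc, we may cancel the zeros of $Q$ in that disc and normalize $Q(0)=1$. Finite order implies that the Taylor coefficients of $G$ and $Q$ are $O((n!)^{-2\epsilon})$ for some $\epsilon>0$.

Let $\mathcal H$ be the space of real power series $g$ with $\sum_ng_n^2(n!)^{2\epsilon}<\infty$. It consists of entire functions and contains $G$ and $Q$. Define
$$Dg=\frac{g-g(0)Q}{z}.$$
Since $g/Q=g(0)+z\,(Dg)/Q$, we have $\gamma(h)=(D^hG)(0)=\langle1,D^hG\rangle$.

In the orthonormal basis $z^n/(n!)^\epsilon$, the operator $D$ is a backward shift with weights $n^{-\epsilon}$, plus an operator of rank at most one. So $D$ is compact, and $D^j$ is Hilbert–Schmidt when $2j\epsilon>1$. Finally, if $Dg=\lambda g$ with $g\ne0$ and $\lambda\ne0$, then $(1-\lambda z)g=g(0)Q$. This forces $g(0)\neq0$ and $Q(1/\lambda)=0$, so $|\lambda|<1$. ∎

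We return to the theorem. The idea is to apply $D^L$ once every $L$ steps, since its Hilbert–Schmidt norm is exponentially small. The times at which this happens are marked at random, which costs only a factor of order $L$.

Choose $r<1$ close to one, so that $\tilde D=D/r$ has spectral radius less than one and $\tilde\gamma(h)=r^{-|h|}\gamma(h)$ satisfies $\sum_h\tilde\gamma(h)e^{ih\omega}\ge2\delta^2$ for some $\delta>0$. For large $L$, the Fejér–Riesz theorem gives real $q_0,\dots,q_{L-1}$ such that
$$\Big|\sum_aq_ae^{ia\omega}\Big|^2=\sum_{|h|<L}\tilde\gamma(h)e^{ih\omega}-\delta^2-\frac{L+1}{L^2}.$$
Enlarge $\mathcal H$ by orthonormal vectors $e_*,e_0,\dots,e_{L-1}$, and set
$$\beta_a=q_ae_*+\frac1L\big(e_a+\mathbf 1_{\{a=0\}}x\big),\qquad0\le a<L.$$
Define an operator $A$ on the enlarged space by
$$A=\tilde D^L\ \text{ on }\mathcal H,\qquad Ae_*=0,\qquad Ae_b=L^2\tilde D^{L+b}y-\mathbf 1_{\{b=0\}}\tilde D^Lx.$$
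Then $\|A\|_2$ tends to zero geometrically as $L\to\infty$. For $n\ge1$ we have $A^n\beta_b=L\tilde D^{nL+b}y$, and so
$$\langle\beta_a,A^n\beta_b\rangle=\mathbf 1_{\{a=0\}}\,\tilde\gamma(nL+b).$$
Given $h\ge0$ and $0\le a<L$, write $a+h=nL+b$ with $0\le b<L$. We obtain
$$\sum_{a=0}^{L-1}\langle\beta_a,A^n\beta_b\rangle=\tilde\gamma(h)-\delta^2\mathbf 1_{\{h=0\}}. \tag{5.5}$$
Indeed, for $h<L$ only the terms with $n=0$ contribute, and for $h\ge L$ only the term $a=0$ does.

Apply Lemma 5.2 to $A$, with any unit vector, to get $\mu$, $J$ and $F$. Let $\eta_t=(\pi_t,\ell_t)$ be i.i.d., where $\pi_t$ is Bernoulli with parameter $p=1/L$ and $\ell_t$ is independent of $\pi_t$ with law $\mu$. Write $\bar p=1-p$ and $a_t=\min\{a\ge0:\pi_{t-a}=1\}$. Define
$$u_t=\begin{cases}(p\bar p^{\,a})^{-1/2}\,(J\beta_a)(\ell_{t-a})&\text{if }a_t=a<L,\\0&\text{if }a_t\ge L,\end{cases}$$
$$k_t=\begin{cases}r\,\bar p^{-1/2}&\text{if }\pi_t=0,\\ r\,p^{-1}\bar p^{-(L-1)/2}F(\ell_{t-L},\ell_t)&\text{if }\pi_t=1\text{ and }a_{t-1}=L-1,\\0&\text{otherwise.}\end{cases}$$
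These variables have the form required by Lemma 5.4, with $m=L$. Integrating over $\eta_{t-L}$ and using $\bar p^{-(L-1)}\le3$, we find
$$\mathbb E[k_t^2\mid S_t]\le\max\big(r^2/\bar p,\ 3L\|A\|_2^2\big),$$
which is less than one for large $L$.

The product $u_0k_1\cdots k_hu_h$ vanishes unless $a_0=a<L$ and the times $t\in[-a,h]$ with $\pi_t=1$ are exactly $-a,-a+L,\dots,-a+nL$, where $a+h=nL+b$ as above. This event has probability $p^{n+1}\bar p^{\,a+h-n}$. On it, the scalar factors multiply to
$$r^h\,p^{-n-1}\,\bar p^{-(a+h-n)/2}\,\bar p^{-(b+n(L-1))/2}=r^h\,p^{-n-1}\,\bar p^{-(a+h-n)}.$$
The integral over the $n+1$ variables $\ell_{-a},\dots,\ell_{-a+nL}$ is $\langle\beta_a,A^n\beta_b\rangle$. Summing over $a$ and using (5.5),
$$\mathbb E[u_0k_1\cdots k_hu_h]=\gamma(h)-\delta^2\mathbf 1_{\{h=0\}}.$$
Lemma 5.4 completes the proof. ∎

### 5.7. Proof of Theorem 4.1

We may assume $\gamma(0)=1$, so that $\gamma(h)=\rho(h)=\langle e,B^he\rangle$ with $\|B\|_2<1$. Take $(E,\mu)$, $J$ and $V$ from Lemma 5.2 and its proof. Form a new probability space $E'$ by giving $E$ the measure $(1-p)\mu$ and adding four atoms of mass $p/4$ each.

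For small $t>0$, let $u$ equal $t\,(1,1,2,2)$ on the atoms and a positive constant on $E$, chosen so that $\|u\|=1$. Define an isometry $J'$ into $L^2(E')$ by
$$J'e=u,\qquad J'g=(1-p)^{-1/2}(Jg)\,\mathbf 1_E\quad(g\perp e),$$
and let $K_0=J'BJ'^*$. At a point $y\in E$, the column of the kernel of $K_0$ has norm
$$\big\|u(y)Be+(1-p)^{-1/2}(V(y)-Be)\big\|,$$
which tends to $\|B\|_2$ uniformly as $p,t\to0$. At an atom, the norm is at most $2t$. Fix $p$ so that all these norms are bounded by a constant less than one for all small $t$.

Let $\phi$ and $\psi$ be the unit vectors supported on the atoms that are positive multiples of $(2,2,-1,-1)$ and $(1,-1,0,0)$. They are orthogonal to each other and to the range of $J'$. We also have
$$\langle1/u,\psi\rangle=0,\qquad\langle1/u,\phi\rangle=c_0/t,\qquad\langle1/u,J'g\rangle=\langle e,g\rangle,$$
where $c_0>0$ does not depend on $t$. For real numbers $x_1,x_2$, define
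$$Kg=K_0g+\langle u,g\rangle\,(x_1\phi+x_2\psi)+\sqrt t\,\langle\psi,g\rangle\,\phi.$$
The span of $\phi$ and $\psi$ is invariant under $K$ and orthogonal to $u$. Hence $\langle u,K^hu\rangle=\rho(h)$ for every $h\ge0$. On the other hand,
$$\langle1/u,Ku\rangle=\rho(1)+\frac{c_0x_1}t,\qquad\langle1/u,K^2u\rangle=\rho(2)+\frac{c_0}t\big(\rho(1)x_1+\sqrt t\,x_2\big).$$
Choose $x_1$ and $x_2$ so that these two numbers equal $a$ and $a^2+b$. Then $x_1=O(t)$ and $x_2=O(\sqrt t)$, so the kernel of $K-K_0$ is uniformly $O(\sqrt t)$. For small $t$, the columns of the kernel $k$ of $K$ therefore have norms bounded by a constant less than one.

Lemma 5.4 now applies to $u$ and $k$, with $m=1$ and $\delta=0$. It provides a block factor of range one that generates $\gamma$ and satisfies $\mathbb E[\theta_1]=a$ and $\mathbb E[\theta_1\theta_2]=a^2+b$. ∎
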